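\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Discontinuity under density constraints]{On discontinuity of the optimal solution to the multimarginal Kantorovich problem with density constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We consider the Kantorovich problem with $n$ marginals and a bounded constraint on the density with respect to a product of non-atomic measures. The cost $h$ is integrable and non-degenerate in the sense of Popova. The optimal plan is then unique, but for $n\ge3$ uniqueness cannot be improved to continuous dependence on the marginals. For every such cost on $[-1,1]^n$ and every constant bound $M>1$ we construct marginals converging in $C^\infty$ whose optimal plans converge in variation to a non-optimal plan. We also show that a plan which saturates the constraint on a set $\{h<u_1+\dots+u_n\}$ and vanishes elsewhere is optimal if the functions $u_i(x_i)$ have tails $o(t^{-1/3})$. For $n\ge3$ and every bounded non-degenerate cost this fails with tails $O(t^{-1/3})$.

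\section{Introduction}

Let $\mu_1,\dots,\mu_n$ be probability measures on spaces $X_1,\dots,X_n$. A plan is a probability measure $\sigma$ on $X=X_1\times\dots\times X_n$ whose projections are the marginals $\mu_i$. In the Kantorovich problem with density constraints we are also given a cost function $h$, a measure $\eta$ on $X$ and a function $\Phi\ge0$. The task is to minimize
$$
I_h(\sigma)=\int_X h\,d\sigma
$$
among the plans with $d\sigma/d\eta\le\Phi$.

For two marginals on Euclidean spaces, Korman and McCann \cite{KM} proved uniqueness of the minimizer when the mixed Hessian of the cost is invertible. Integrable dual potentials were found in \cite{KMS} under assumptions that include strict feasibility. Existence on general spaces and dependence on a parameter were treated in \cite{BDM}. Popova \cite{P} found the sharp condition for uniqueness when $\eta$ is a product of two non-atomic measures: the cost must not agree with any function $u(x)+v(y)$ on a set of positive measure. The optimal plan then has density $\one_W\Phi$, and she asked how the set $W$ can be characterized.

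Her theorem extends easily to $n$ marginals (Theorem \ref{th_unique}), and two further improvements suggest themselves. The first is continuous dependence on the marginals. Without density constraints, the set of plans depends continuously on the marginals for every $n$ \cite[Theorem 3.1]{BP}. Hence, for a continuous cost on a compact space, uniqueness implies continuity. The second is to characterize $W$ as a set of the form $\{h<u_1+\dots+u_n\}$ with the prescribed projections.

We show that for $n\ge3$ both improvements fail, and that no choice of a bounded non-degenerate cost repairs them. Our main result, Theorem \ref{th_main}, applies to every integrable non-degenerate cost on $[-1,1]^n$, including the quadratic cost, and to every constant constraint $\Phi\equiv M>1$. It gives marginals that converge in $C^\infty$, while the optimal values and optimal plans converge to wrong limits. These marginals depend on the cost, and they necessarily lie on the boundary of the feasible region. Theorem \ref{th_sets} determines which decay of the tails of the functions $u_i$ makes the description of $W$ sufficient for optimality. For $n=2$ none is needed. For $n\ge3$ the rate $o(t^{-1/3})$ is enough and the rate $O(t^{-1/3})$ is not.

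The closest earlier work is in tomography. Fishburn, Lagarias, Reeds and Shepp \cite{FLRS} showed that a set $\{u_1+\dots+u_n\ge0\}$ with bounded $u_i$ is determined by its projections; see also \cite{Kem}, \cite{Kel}. They noted that for $n\ge3$ the sets determined by their projections are not closed under monotone limits. This already gives a discontinuity for specially chosen costs, with marginals converging in $L^1$. The new points in Theorem \ref{th_main} are that the cost and the constant bound are prescribed and that all derivatives of the marginal densities converge. Instability in discrete tomography was studied in \cite{AGT}.

We also use an idea that goes back to Simons \cite{S}: the laws of non-integrable summands determine the mean of a sum of two terms, but not of three. Petrache \cite{Pe} used a related infinite chain to construct cyclically monotone non-optimal plans for a cost with infinite values. Truncation of two summands is classical, see \cite{S}, \cite{ST}. To our knowledge, the critical exponent $1/3$ has not appeared before.

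Section 2 contains the three theorems and their proofs. Section 3 contains the auxiliary statements, including the construction of sets with smooth projections.

\section{Uniqueness and discontinuity of the optimal solution}

Let $n\ge2$, let $X_1,\dots,X_n$ be Souslin spaces with non-atomic Borel probability measures $\eta_i$, and let $\eta=\eta_1\otimes\dots\otimes\eta_n$. Throughout, $\Phi\ge0$ is a bounded Borel function and $h\in L^1(\eta)$ is a real Borel function. For $\mu=(\mu_1,\dots,\mu_n)$ let $\Pi_\Phi(\mu)$ be the set of plans $\rho\cdot\eta$ with marginals $\mu_i$ and $0\le\rho\le\Phi$. If this set is not empty, then by weak$^*$ compactness the minimum
$$
K_h(\mu)=\min\{I_h(\sigma):\sigma\in\Pi_\Phi(\mu)\}
$$
is attained.

A function $S(x)=u_1(x_1)+\dots+u_n(x_n)$ with real Borel $u_i$ is called \emph{additive}. Following \cite{P}, we call $h$ \emph{non-degenerate} if $\eta(h=S)=0$ for every additive $S$. An example on $[-1,1]^n$ is the quadratic cost $\sum_{i<k}(x_i-x_k)^2$. A bounded function $D$ is called \emph{balanced} if all $n$ projections of $D\cdot\eta$ vanish.

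For $x,y\in X$ let $y^{i,x}$ denote $y$ with its $i$th coordinate replaced by $x_i$. Every additive function satisfies
\begin{equation}\label{identity}
S(x)=\sum_{i=1}^nS(y^{i,x})-(n-1)S(y).
\end{equation}

For $n=2$ the following theorem is due to Popova \cite{P}.

\begin{theorem}{\rm (Uniqueness)}\label{th_unique}
If $h$ is non-degenerate and $\Pi_\Phi(\mu)\ne\varnothing$, then there is exactly one optimal plan. It equals $\one_W\Phi\cdot\eta$ for a Borel set $W$.
\end{theorem}

\begin{proof}
Let $\rho\cdot\eta$ be optimal, and suppose that $A=\{\varepsilon<\rho<\Phi-\varepsilon\}$ has positive measure for some $\varepsilon>0$. Then $\int hD\,d\eta=0$ for every balanced $D$ vanishing outside $A$. By the Hahn--Banach theorem, $h|_A$ is a limit in $L^1(\eta|_A)$ of additive functions. After passing to a subsequence and removing a null set, the convergence holds everywhere on $A$. Thus $h$ satisfies (\ref{identity}) whenever all $n+2$ points involved lie in $A$.

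Choose a Borel box $B=B_1\times\dots\times B_n$ with $\eta(B\setminus A)<\eta(B)/(n+2)$. If $x,y$ are independent with law $\eta|_B/\eta(B)$, then each of the $n+2$ points has this law. So they all lie in $A$ with positive probability. Fixing a suitable $y$, we see that $h$ agrees with an additive function on a set of positive measure, a contradiction.

Hence every optimal density takes only the values $0$ and $\Phi$. Applying this to the mean of two optimal densities gives uniqueness.
\end{proof}

We now state the main result.

\begin{theorem}{\rm (Discontinuity)}\label{th_main}
Let $n\ge3$, let $\eta_i$ be the uniform distribution on $X_i=[-1,1]$, and let $\Phi\equiv M>1$. For every non-degenerate $h\in L^1(\eta)$ there exist marginals $\mu^j=(\mu^j_1,\dots,\mu^j_n)$ and $\mu=(\mu_1,\dots,\mu_n)$ with the following properties.

{\rm 1)} All these measures have densities in $C^\infty[-1,1]$, and the density of $\mu_i^j$ converges to that of $\mu_i$ uniformly with all derivatives.

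{\rm 2)} The set $\Pi_\Phi(\mu^j)$ consists of a single plan $\sigma_j$.

{\rm 3)} The plans $\sigma_j$ converge in variation to a plan $\sigma\in\Pi_\Phi(\mu)$ which is not optimal. In particular,
$$
\lim_{j\to\infty}K_h(\mu^j)>K_h(\mu).
$$
\end{theorem}

The plans $\sigma_j$ will be uniform on sets $\{u_1+u_2+u_3>0\}$. On some intervals the functions $u_i$ grow faster and faster with $j$, so that in the limit the largest term alone decides the sign of the sum. An error in the marginals can then be passed along an infinite sequence of intervals, being halved at each step. This makes new perturbations of the plan admissible.

The proof relies on Propositions \ref{prop_trunc}, \ref{prop_improve} and \ref{prop_smooth}. We put
$$
c_k=2^{k+1}-1,\qquad Z=\{\pm c_k:k\ge0\}.
$$
We also divide $[0,1)$, from left to right, into intervals $J_0,J_1,\dots$ of lengths $(1-2^{-1/3})2^{-k/3}$.

\begin{proof}
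Put $q=1/M$. Since $q^3<q<1-(1-q)^3$, there is an open interval $U\subset(-1,1)$ around $1-2q$ such that
\begin{equation}\label{range}
\prod_{i=1}^3\frac{1-x_i^-}{2}<q<1-\prod_{i=1}^3\frac{1+x_i^+}{2}
\qquad\text{for all }x_i^\pm\in U.
\end{equation}
Renumber the coordinates and choose $x_i^-<x_i^+$ in $U$ as in Proposition \ref{prop_improve}. Take the functions $A_j$ and the sets $V_j,V\subset(-1,1)^3$ from Proposition \ref{prop_smooth}.

\emph{Choice of coordinates.}
For a smooth positive probability density $p_i$ on $[-1,1]$, the diffeomorphism
$$
T_i(\xi)=-1+2\int_{-1}^{\xi}p_i(t)\,dt
$$
takes $p_i\,d\xi$ to $\eta_i$. Let $\mathcal D$ be the set of triples $p=(p_1,p_2,p_3)$ of such densities with $p_i=1/2$ near $\pm1$ and $T_i(\pm1/2)=x_i^\pm$. This set is convex. We claim that
$$
m(p)=\int_Vp_1(\xi_1)p_2(\xi_2)p_3(\xi_3)\,d\xi
$$
takes the value $q$ on $\mathcal D$.

For large $j$ we have $A_j(0.6)>2A_j(0.55)$. So $V$ contains almost every point with $\max_i\xi_i>0.6$ and $\min_i\xi_i>-0.55$. For $p\in\mathcal D$, the event $\max_i\xi_i>1/2$ has probability equal to the right-hand side of (\ref{range}). Hence $m(p)>q$ if each $p_i$ gives sufficiently small mass to $[-1,-0.55]\cup[0.5,0.6]$. By the symmetric argument, $m(p)<q$ if each $p_i$ gives sufficiently small mass to $[-0.6,-0.5]\cup[0.55,1]$. On the segment between two such triples there is $p\in\mathcal D$ with $m(p)=q$. Fix it, and put
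$$
W=(T_1\times T_2\times T_3)(V)\times[-1,1]^{n-3},\qquad\sigma=M\one_W\cdot\eta.
$$
Then $\sigma$ is a probability measure. Let $\mu$ be the collection of its marginals.

\emph{The approximating plans.}
Let
$$
g_j(\xi_1)=\int\one_{V_j}(\xi)\,p_2(\xi_2)p_3(\xi_3)\,d\xi_2\,d\xi_3.
$$
By Proposition \ref{prop_smooth}, $g_j$ converges uniformly to a smooth function $g$ with $g(-1)=0$ and $g(1)=1$. Choose $\zeta\in C_c^\infty(-1,1)$ with $\int\zeta=0$ and $\int\zeta g\ne0$. For large $j$ put
$$
p_{1,j}=p_1+\tau_j\zeta,\qquad\tau_j=\frac{q-\int p_1g_j}{\int\zeta g_j}.
$$
Since $\tau_j\to0$, these are positive probability densities for large $j$, and the corresponding maps $T_{1,j}$ converge to $T_1$ in $C^\infty$. Define
$$
W_j=(T_{1,j}\times T_2\times T_3)(V_j)\times[-1,1]^{n-3},\qquad\sigma_j=M\one_{W_j}\cdot\eta.
$$
We have $\eta(W_j)=\int p_{1,j}g_j=q$, so $\sigma_j$ is a probability measure. Let $\mu^j$ be the collection of its marginals. Since $\one_{V_j}\to\one_V$ in $L^1$, we have $\sigma_j\to\sigma$ in variation.

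The density of $\mu_1^j$ with respect to $\eta_1$ is $Mg_j\circ T_{1,j}^{-1}$, which is bounded in every $C^m$ uniformly in $j$. The same holds for $\mu_2^j$ and $\mu_3^j$, because $V_j$ is invariant under permutations of the coordinates. For $i>3$ we have $\mu_i^j=\eta_i$. Convergence in $L^1$ and the Arzel\`a--Ascoli theorem now give 1).

Up to a null set $W_j=\{S>0\}$, where
$$
S(x)=A_j(T_{1,j}^{-1}x_1)+A_j(T_2^{-1}x_2)+A_j(T_3^{-1}x_3).
$$
For fixed $j$ the summands have tails $O(1/t)$, and $S\ne0$ a.e. If $\rho\cdot\eta\in\Pi_\Phi(\mu^j)$, then $D=M\one_{W_j}-\rho$ is balanced and $SD\ge0$. Proposition \ref{prop_trunc} with zero cost gives $SD=0$ a.e. Hence $D=0$, which proves 2).

\emph{The limit is not optimal.}
For $0<\delta<1/6$ put
$$
B_i(\pm c_k)=T_i\bigl(\pm(\tfrac12+\delta J_k)\bigr).
$$
These sets satisfy (\ref{blocks}) with $C$ independent of $\delta$. By Proposition \ref{prop_smooth}, for almost every $\xi$ with all $|\xi_i|\in(1/3,2/3)$ we have $\xi\in V$ exactly when the coordinate of largest modulus is positive. Thus Proposition \ref{prop_improve} applies to $W$ when $\delta$ is small. It gives a balanced function $D$ with $D\ge0$ on $W$, $D\le0$ outside $W$ and $\int hD\,d\eta>0$. For small $t>0$ the plan $(M\one_W-tD)\cdot\eta$ belongs to $\Pi_\Phi(\mu)$ and costs less than $\sigma$. This proves 3).
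\end{proof}

Two restrictions in this theorem are unavoidable. First, assertions 2) and 3) cannot hold together for $n=2$. By Lorentz's theorem \cite{L}, a planar set is determined by its projections exactly when its sections are nested up to null sets, and this property passes to limits in $L^1$.

Second, $\Pi_\Phi(\mu)$ cannot contain a plan with density $\varepsilon\le\rho_0\le M-\varepsilon$. Indeed, let $\rho$ be the optimal density for $\mu$, and let $f_i^j,f_i$ be the densities of the marginals with respect to $\eta_i$. For fixed $t\in(0,1)$ and large $j$, the density
$$
(1-t)\rho+t\rho_0+\sum_i(f_i^j-f_i)(x_i)
$$
would be admissible for $\mu^j$. This would give $\limsup_jK_h(\mu^j)\le K_h(\mu)$.

We return to general spaces $X_i$ and to the description of the set $W$.

\begin{theorem}{\rm (Description of the optimal set)}\label{th_sets}
Let $h\in L^1(\eta)$ be non-degenerate. Consider plans of the form
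\begin{equation}\label{form}
\one_{\{h<S\}}\Phi\cdot\eta,\qquad S(x)=u_1(x_1)+\dots+u_n(x_n),
\end{equation}
where the $u_i$ are real Borel functions.

{\rm 1)} If $\Pi_\Phi(\mu)$ contains a plan with density $0<\rho_0<\Phi$ a.e., then the optimal plan has the form {\rm(\ref{form})}.

{\rm 2)} A plan of the form {\rm(\ref{form})} is optimal for its marginals if $n=2$, or if
\begin{equation}\label{tails}
\eta_i(|u_i|>t)=o(t^{-1/3}),\quad t\to\infty,\qquad i=1,\dots,n.
\end{equation}
In particular, it suffices that $u_i\in L^{1/3}(\eta_i)$ for all $i$.

{\rm 3)} Let $n\ge3$, let $h$ be bounded and let $\Phi\equiv2$. Then there is a plan of the form {\rm(\ref{form})} with $\eta_i(|u_i|>t)=O(t^{-1/3})$ which is not optimal for its marginals. The optimal plan for these marginals also has the form {\rm(\ref{form})}.
\end{theorem}

\begin{proof}
1) This is a standard duality argument. Put
$$
G(S,\rho)=\int\bigl[(h-S)_+\rho+(S-h)_+(\Phi-\rho)\bigr]\,d\eta.
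$$
For bounded additive $S$ and $\rho\cdot\eta\in\Pi_\Phi(\mu)$ we have
$$
G(S,\rho)=\int h\rho\,d\eta-\Lambda(S),\qquad
\Lambda(S)=\int\bigl[S\rho_0-(S-h)_+\Phi\bigr]\,d\eta.
$$
Apply the minimax theorem to $\int[h\rho+S(\rho_0-\rho)]\,d\eta$, with $\rho$ in the weak$^*$ compact convex set $\{0\le\rho\le\Phi\}$. It gives $\sup_S\Lambda(S)=K_h(\mu)$.

Let $S_k$ be a maximizing sequence and let $\rho_*$ be the optimal density. Then $G(S_k,\rho_*)\to0$, and $G(S_k,\rho_0)$ is bounded. So $S_k-h$ is bounded in $L^1$ with respect to the measure $\min(\rho_0,\Phi-\rho_0)\cdot\eta$, which is equivalent to $\eta$. By Koml\'os' theorem \cite{Kom}, a bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge a.e. to a finite limit. Let $S$ be such a limit for $S_k$. By (\ref{identity}) and Fubini's theorem, $S$ agrees a.e. with an additive function. Convexity and Fatou's lemma give $G(S,\rho_*)=0$. Since $S\ne h$ a.e., this means that $\rho_*=\one_{\{h<S\}}\Phi$.

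2) Let $\rho\cdot\eta$ be an admissible plan with the same marginals. Then $D=\one_{\{h<S\}}\Phi-\rho$ is balanced and $(S-h)D\ge0$. Proposition \ref{prop_trunc} gives $\int hD\,d\eta\le0$.

3) By the isomorphism theorem for non-atomic measures on Souslin spaces (see \cite{B}), we may assume that each $\eta_i$ is uniform on $[-1,1]$. Take $x_i^\pm$ from Proposition \ref{prop_improve}, and for small $\delta$ put $B_i(\pm c_k)=x_i^\pm+\delta J_k$. For $i\le3$ define $a_i=z$ on $B_i(z)$, $z\in Z$. Split the rest of $[-1,1]$ into two sets of equal measure, and put $a_i=1$ on one and $a_i=-1$ on the other.

Fix $L>\sup|h|$. Let $u_i=La_i$ for $i\le3$ and $u_i=0$ for $i>3$. These functions have tails $O(t^{-1/3})$. The sum $a_1+a_2+a_3$ is an odd integer with a symmetric law. Therefore
$$
W=\{h<S\}=\{a_1+a_2+a_3>0\}
$$
has measure $1/2$. By Proposition \ref{prop_improve}, the plan $2\one_W\cdot\eta$ is not optimal if $\delta$ is small enough.

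It remains to verify the assumption of 1). Write $a=(a_1,a_2,a_3)$. For each $z\in Z^3$ with positive sum, take $\Gamma_z$ from Proposition \ref{prop_chain} and put
$$
D_z=\sum_{w\in Z^3}\frac{\Gamma_z(w)}{\eta(a=w)}\,\one_{\{a=w\}}.
$$
This function is bounded by (\ref{decay}), and it is balanced. It is nonnegative on $W$, nonpositive outside $W$, and nonzero on $\{a=\pm z\}$. A sum $D$ of all the $D_z$ with sufficiently small positive coefficients satisfies $0<|D|\le1$. We take $\rho_0=2\one_W-D$.
\end{proof}

Thus for two marginals, under the assumption of 1), formula (\ref{form}) characterizes the optimal set. For three marginals two different plans of this form can have the same projections.

The proof in \cite{P} perturbs a plan along finite cycles of points. No such perturbation can detect the non-optimality in 3). Indeed, let $\gamma$ be a finitely supported signed measure with zero projections, with $\gamma\le0$ on $W$ and $\gamma\ge0$ outside $W$. Then $\int h\,d\gamma=\int(h-S)\,d\gamma\ge0$.

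In our proof of Theorem \ref{th_main}, three of the marginal densities vanish at the endpoint $-1$. We do not know whether the theorem holds with densities bounded away from zero, or with real analytic densities converging in a fixed complex neighbourhood.

\section{Additive functions and their projections}

We begin with the estimate in which the exponent $1/3$ appears.

\begin{proposition}\label{prop_trunc}
Let $S=u_1+\dots+u_n$ be additive, and suppose that $n=2$ or that {\rm(\ref{tails})} holds. Let $h\in L^1(\eta)$ be arbitrary. If $D$ is balanced and $(S-h)D\ge0$ a.e., then
$$
\int hD\,d\eta+\int(S-h)D\,d\eta\le0.
$$
\end{proposition}

\begin{proof}
Let $u_i^t=\max(-t,\min(u_i,t))$ and $S_t=\sum_iu_i^t$. We claim that at every point $S_t=\vartheta S+R$, where $0\le\vartheta\le1$ and
$$
|R|\le R_t:=n\sum_{i,j,k\ \mathrm{distinct}}\one_{\{|u_i|>t/n\}}\one_{\{|u_j|>t/n\}}\min(|u_k|,t).
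$$
At a given point, number the terms so that $|u_1|\ge|u_2|\ge\dots$. If $|u_1|\le t$, then $S_t=S$. If $|u_1|>t$, there are three cases.
\begin{itemize}
\item If $|u_2|\le t/n$, then $S$ and $S_t$ have the sign of $u_1$, and $|S_t|\le|S|$. Take $R=0$.
\item Suppose $|u_2|>t/n$ and $|u_k|\le t$ for all $k\ge3$. Truncation is odd, nondecreasing and $1$-Lipschitz, so $u_1^t+u_2^t=\vartheta(u_1+u_2)$ with $0\le\vartheta\le1$. Take $R=(1-\vartheta)\sum_{k\ge3}u_k$.
\item If $n\ge3$ and $|u_3|>t$, take $\vartheta=0$ and $R=S_t$. Then $|R|\le nt\le R_t$.
\end{itemize}
This proves the claim. It follows that
$$
(h-S_t)D=\vartheta(h-S)D+(1-\vartheta)hD-RD\le\|D\|_\infty(|h|+R_t).
$$
For $n=2$ we have $R_t=0$. For $n\ge3$, independence of the coordinates and (\ref{tails}) give
$$
\int R_t\,d\eta=o(t^{-1/3})\cdot o(t^{-1/3})\cdot O(t^{2/3})\to0.
$$
Let $E_t=\{\max_i|u_i|>t\}$. Since $\int S_tD\,d\eta=0$ and $S_t=S$ outside $E_t$,
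$$
\int hD\,d\eta+\int_{X\setminus E_t}(S-h)D\,d\eta
=\int_{E_t}(h-S_t)D\,d\eta\le\|D\|_\infty\int_{E_t}(|h|+R_t)\,d\eta.
$$
The right-hand side tends to zero, and monotone convergence completes the proof.
\end{proof}

Next we construct signed measures with zero projections on $Z^3$. The sum of any triple in $Z^3$ is odd, hence nonzero. An entry of a triple is called \emph{leading} if its modulus is strictly larger than those of the other two. Since $c_{k+1}=2c_k+1$, a leading entry has the same sign as the sum. For $s\in\{+,-\}^3$, the octant $O_s$ is the set of triples with sign pattern $s$.

\begin{proposition}\label{prop_chain}
For every $z\in Z^3$ with positive sum there is a finite signed measure $\Gamma_z$ on $Z^3$ with zero projections and the following properties.

{\rm 1)} If $\Gamma_z(w)\ne0$, then $\Gamma_z(w)$ has the sign of $w_1+w_2+w_3$. Also $|\Gamma_z(\pm z)|\ge1$.

{\rm 2)} If $|w_i|=c_{k_i}$ for $i=1,2,3$, then
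\begin{equation}\label{decay}
|\Gamma_z(w)|\le C_z\,2^{-(k_1+k_2+k_3)/3}.
\end{equation}

{\rm 3)} If $z=(\pm c_1,-c_2,c_3)$, then every triple in the support of $\Gamma_z$ has a leading entry, and $\Gamma_z(O_s)=0$ for all $s$.
\end{proposition}

\begin{proof}
For $w\in Z^3$ put $[w]=\sum_\pi(\delta_{\pi w}-\delta_{-\pi w})$, where $\pi$ runs over the six permutations of the coordinates. Each projection of $[w]$ equals $2\sum_i(\delta_{w_i}-\delta_{-w_i})$. Let $e_k=\delta_{c_k}-\delta_{-c_k}$, and define
$$
P_k=[(c_k,c_0,-c_0)],\qquad
N_k=\sum_{l=0}^\infty2^{-l-1}\,[(c_{k+l+1},-c_{k+l},-c_{k+l})].
$$
Each projection of $P_k$ is $2e_k$. Each projection of $N_k$ is
$$
\sum_{l=0}^\infty2^{-l}(e_{k+l+1}-2e_{k+l})=-2e_k.
$$
We obtain $\Gamma_z$ from $[z]$ by adding $N_k$ for each entry of $z$ equal to $c_k$, and $P_k$ for each entry equal to $-c_k$. Its projections vanish.

All triples in square brackets have positive sum, which gives 1). Apart from finitely many terms, $\Gamma_z$ consists of at most three series $N_k$. In the $l$th term of $N_k$ we have $k_1+k_2+k_3=3(k+l)+1$, which gives 2).

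For $z$ as in 3), the term $P_0$ is not used. Hence every triple in the support has a leading entry and has entries of both signs. The measure $\Gamma_z$ is odd and invariant under permutations. So it gives the same mass $\alpha$ to each octant with one plus sign, and mass $-\alpha$ to each octant with two. Finally, $0=\Gamma_z(w_1>0)=\alpha-2\alpha$, so $\alpha=0$.
\end{proof}

We now place these measures near Lebesgue points of the cost, as is done for finite cycles in \cite{P}.

\begin{proposition}\label{prop_improve}
Let $n\ge3$, let $\eta$ be uniform on $[-1,1]^n$, and let $h\in L^1(\eta)$ be non-degenerate. Let $U\subset(-1,1)$ be an open interval. After a renumbering of the coordinates, there are points $x_i^-<x_i^+$ in $U$, $i=1,2,3$, such that the following holds for every $C\ge1$ and all sufficiently small $\delta>0$.

For each $i\le3$, let $B_i(z)$, $z\in Z$, be disjoint Borel subsets of $[-1,1]$ with
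\begin{equation}\label{blocks}
B_i(\pm c_k)\subset[x_i^\pm-C\delta,\,x_i^\pm+C\delta],\qquad
\eta_i(B_i(\pm c_k))\ge C^{-1}\delta\,2^{-k/3}.
\end{equation}
Put $B(w)=B_1(w_1)\times B_2(w_2)\times B_3(w_3)$. Suppose that, up to null sets, a Borel set $W$ contains $B(w)\times[-1,1]^{n-3}$ whenever $w$ has a positive leading entry, and is disjoint from it whenever $w$ has a negative leading entry. Then there is a balanced function $D$ such that $D\ge0$ on $W$, $D\le0$ outside $W$, and $\int hD\,d\eta>0$.
\end{proposition}

\begin{proof}
Since $h$ does not agree a.e. on $U^n$ with an additive function, some distributional derivative $\partial_i\partial_kh$ with $i\ne k$ is nonzero there. Renumber the coordinates so that it is $\partial_1\partial_2h$.

Let $\Omega$ be the open set of all $(x_1^\pm,x_2^\pm,x_3^\pm,x')\in U^6\times U^{n-3}$ with $x_i^-<x_i^+$. For $s\in\{+,-\}^3$ write $x^s=(x_1^{s_1},x_2^{s_2},x_3^{s_3},x')$. On $\Omega$ define
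$$
\Delta=h(x^{++-})+h(x^{--+})-h(x^{+-+})-h(x^{-+-}).
$$
Only the first term depends on both $x_1^+$ and $x_2^+$, and the point $x^{++-}$ runs over all of $U^n$. So if $\Delta=0$ a.e., differentiation in these two variables gives $\partial_1\partial_2h=0$ on $U^n$, which is false. We can therefore fix a point of $\Omega$ at which $\Delta\ne0$ and all eight points $x^s$ are Lebesgue points of $h$.

Let $z^\pm=(\pm c_1,-c_2,c_3)$, and put
$$
\theta=\delta_{z^-}+\delta_{-z^-}-\delta_{z^+}-\delta_{-z^+},\qquad
\Gamma=\Gamma_{z^+}+\Gamma_{z^-}+(\operatorname{sign}\Delta)\,\theta.
$$
The projections of $\theta$, and hence those of $\Gamma$, vanish. By Proposition \ref{prop_chain} we have $|\theta|\le|\Gamma_{z^+}+\Gamma_{z^-}|$. So every $w$ in the support of $\Gamma$ has a leading entry, and its sign is that of $\Gamma(w)$. Moreover, $\Gamma$ satisfies an estimate of the form (\ref{decay}), and
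$$
\sum_s\Gamma(O_s)\,h(x^s)=|\Delta|.
$$

Let $B'$ be the cube with centre $x'$ and side $\delta$; for $n=3$ this factor is omitted. Define
$$
D=\sum_{w\in Z^3}\frac{\Gamma(w)}{\eta(B(w)\times B')}\,\one_{B(w)\times B'}.
$$
By (\ref{decay}) and (\ref{blocks}), $|D|\le C'\delta^{-n}$ with $C'$ depending only on $C$ and $n$. The function $D$ is balanced and has the required signs almost everywhere.

Let $D_s$ be the part of this sum with $w\in O_s$. Its integral is $\Gamma(O_s)$, and it is supported within distance $O(\delta)$ of the Lebesgue point $x^s$. Hence $\int hD_s\,d\eta\to\Gamma(O_s)h(x^s)$ as $\delta\to0$, uniformly over the sets allowed by (\ref{blocks}). Summing over $s$ gives $\int hD\,d\eta\to|\Delta|>0$.
\end{proof}

It remains to construct sets $\{A(\xi_1)+A(\xi_2)+A(\xi_3)>0\}$ whose projections stay smooth while $A$ degenerates. We prescribe the ratio $A/A'$, which remains bounded in every $C^m$.

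\begin{proposition}\label{prop_smooth}
There exist odd increasing diffeomorphisms $A_j\colon(-1,1)\to\mathbb R$, each a constant multiple of $\tan(\pi\xi/2)$ near $\pm1$, such that the following holds for the sets
$$
V_j=\{\xi\in(-1,1)^3:A_j(\xi_1)+A_j(\xi_2)+A_j(\xi_3)>0\}.
$$

{\rm 1)} $A_j(r')/A_j(r)\to\infty$ whenever $1/3\le r<r'\le2/3$.

{\rm 2)} $\one_{V_j}\to\one_V$ in $L^1$ for some Borel set $V$.

{\rm 3)} Let $\kappa>0$, and let $p_2,p_3$ be smooth probability densities on $[-1,1]$ equal to $1/2$ for $|\xi|\ge1-\kappa$. Then
$$
g_j(\xi_1)=\int\one_{V_j}(\xi)\,p_2(\xi_2)p_3(\xi_3)\,d\xi_2\,d\xi_3
$$
extends smoothly to $[-1,1]$, with $g_j(-1)=0$ and $g_j(1)=1$. For every $m$, the norm $\|g_j\|_{C^m}$ is bounded in terms of $m$, $\kappa$ and the $C^m$ norms of $p_2,p_3$ only.
\end{proposition}

\begin{proof}
Fix a smooth function $\chi\colon[0,1]\to[0,1]$ that vanishes on $[1/3,2/3]$ and equals $1$ on $[0,1/4]\cup[3/4,1]$. For $0\le\varepsilon\le1$ put
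$$
v_\varepsilon(r)=\frac{\sin\pi r}{\pi}\bigl(\chi(r)+\varepsilon(1-\chi(r))\bigr).
$$
For $\varepsilon>0$ define
$$
A(r)=\exp\int_{1/2}^r\frac{dt}{v_\varepsilon(t)},\qquad0<r<1.
$$
On each of $(0,1/4]$ and $[3/4,1)$ the function $A$ is a constant multiple of $\tan(\pi r/2)$. So its odd extension is a diffeomorphism of $(-1,1)$ onto $\mathbb R$.

Letting $\varepsilon\to0$ gives 1). The indicators of the corresponding sets are monotone in each variable, so they are bounded in $BV((-1,1)^3)$. Hence 2) holds along a sequence $\varepsilon_j\to0$, which defines the functions $A_j$.

We prove 3) uniformly in $\varepsilon\in(0,1]$, omitting the indices $\varepsilon$ and $j$. Let $\xi_2,\xi_3$ be independent random variables with densities $p_2,p_3$, and let $Y_i=A(\xi_i)$. Then
$$
g(\xi)=\mathsf P\bigl(Y_2+Y_3>-A(\xi)\bigr).
$$
Multiplying $A$ by a positive constant does not change $g$. Reflecting both densities replaces $g(\xi)$ by $1-g(-\xi)$. It therefore suffices to treat a fixed neighbourhood of $0$, a fixed neighbourhood of $1$, and compact subintervals of $(0,1)$. For $r\in[0,1]$ put
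$$
q_i^\pm(r)=v(r)\,p_i(\pm r).
$$
These functions are bounded in $C^m$ uniformly in $\varepsilon$.

\emph{Near $0$.}
Normalize $A$ so that $A(\xi)=\tan(\pi\xi/2)$ for $|\xi|\le1/4$. For $|y|\le\tan(\pi/8)$ the density of $Y_2$ is smooth and does not depend on $\varepsilon$. At $y=\pm A(r)$ it equals $q_2^\pm(r)/|y|$. Since $y\,\partial_y=v(r)\,\partial_r$, its derivatives up to order $m$ are uniformly bounded for $|y|\ge\frac12\tan(\pi/8)$ as well. They are thus uniformly bounded on $\mathbb R$, and so are those of the density of $Y_2+Y_3$. This bounds $g$ in $C^m[-1/4,1/4]$.

\emph{Near $1$.}
Now normalize $A$ so that $A(\xi)=\tan(\pi\xi/2)$ for $|\xi|\ge3/4$. The law of $Y_i$ is the standard Cauchy law plus a signed measure $\nu_i$ of variation at most $2$. This measure is supported in an interval $[-R,R]$, where $R$ depends only on $\kappa$.

The convolution of two standard Cauchy laws is the Cauchy law of scale $2$, and $\nu_2*\nu_3$ is supported in $[-2R,2R]$. Hence, for $\omega=\cot(\pi\xi/2)\in(0,1/(2R))$,
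$$
1-g(\xi)=\frac1\pi\arctan2\omega+\frac1\pi\int\arctan\frac{\omega}{1+y\omega}\,(\nu_2+\nu_3)(dy).
$$
The right-hand side is smooth up to $\omega=0$, where it vanishes, and its derivatives are bounded uniformly in $\varepsilon$.

\emph{On an interval $[r_-,r_+]\subset(0,1)$.}
Let $\varphi_s$ be the flow of the vector field $v$, so that $A(\varphi_s(r))=e^sA(r)$. We first show that for all $l\ge1$ and $\beta>0$,
\begin{equation}\label{flow}
|\partial_r^l\varphi_s(r)|\le C_{l,\beta}\,e^{\beta|s|},\qquad r\in[r_-,r_+],\ s\in\mathbb R,
\end{equation}
with constants independent of $\varepsilon$.

Consider the compact set of pairs $(\varepsilon,r)\in[0,1]\times[r_-,1]$ with $v_\varepsilon'(r)\ge\beta$. The function $v_\varepsilon(r)$ has no zeros on it. Indeed, $v_\varepsilon'(1)=-1$, and the derivative vanishes at any interior zero of the nonnegative function $v_\varepsilon$. So $v_\varepsilon(r)\ge c_\beta>0$ on this set. A forward trajectory is increasing, and hence spends time at most $1/c_\beta$ in the region where $v'\ge\beta$. Therefore
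\begin{equation}\label{growth}
\int_{s_1}^{s_2}v'(\varphi_s(r))\,ds\le\beta(s_2-s_1)+C_\beta,\qquad0\le s_1\le s_2.
\end{equation}
The function $\psi_l=\partial_r^l\varphi_s(r)$ satisfies
$$
\partial_s\psi_l=v'(\varphi_s(r))\,\psi_l+F_l,
$$
where $F_1=0$ and $F_l$ is a polynomial in $\psi_1,\dots,\psi_{l-1}$ with uniformly bounded coefficients. Since $\beta$ in (\ref{growth}) is arbitrary, induction on $l$ and variation of constants give (\ref{flow}) for $s\ge0$. For $s\le0$ the same argument applies to $-v$ on $[0,r_+]$, because $v'(0)=1$.

Let $g_*(r)$ be the probability that, among $r,\xi_2,\xi_3$, the number of largest modulus is positive. Explicitly,
$$
1-g_*(r)=\int_r^1\Bigl(p_2(-t)\int_{-t}^tp_3+p_3(-t)\int_{-t}^tp_2\Bigr)\,dt.
$$
This function is smooth and does not depend on $\varepsilon$.

Let $k(b,c)$ be the indicator of $1+b+c>0$ minus the indicator of the event that, among $1,b,c$, the number of largest modulus is positive. The substitutions $\xi_2=\pm\varphi_s(r)$ and $\xi_3=\pm\varphi_t(r)$ give
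\begin{equation}\label{formula}
g(r)=g_*(r)+\sum_{\alpha,\alpha'\in\{+,-\}}\int_{\mathbb R^2}
k(\alpha e^s,\alpha'e^t)\,q_2^{\alpha}(\varphi_s(r))\,q_3^{\alpha'}(\varphi_t(r))\,ds\,dt.
\end{equation}
The kernel $k$ does not depend on $r$ or $\varepsilon$, and $|k|\le1$. It vanishes if one of $1,e^s,e^t$ exceeds the sum of the other two. So the integrals are taken over the set $H$ of pairs $(s,t)$ for which these three numbers satisfy the triangle inequalities.

If $(s,t)\in H$ and $s\le-1$, then $|e^t-1|\le e^s$, so $|t|\le2e^s$. If $s\ge1$, then $|e^t-e^s|\le1$, so $|t-s|\le2e^{-s}$. The same holds with $s$ and $t$ interchanged. Consequently
$$
\int_He^{(|s|+|t|)/4}\,ds\,dt<\infty.
$$
By (\ref{flow}) with sufficiently small $\beta$, the $r$-derivatives of order at most $m$ of the integrands in (\ref{formula}) are bounded by $Ce^{(|s|+|t|)/4}\one_H$. We may thus differentiate under the integral sign, and $g$ is bounded in $C^m[r_-,r_+]$ uniformly in $\varepsilon$.
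\end{proof}

\begin{thebibliography}{99}

\bibitem{AGT}
A. Alpers, P. Gritzmann, L. Thorens, Stability and instability in discrete tomography, in: Digital and Image Geometry, Lecture Notes in Comput. Sci. 2243, Springer, 2001, 175--186.

\bibitem{B}
V.I. Bogachev, Measure Theory, Vols. I, II, Springer, Berlin, 2007.

\bibitem{BDM}
V.I. Bogachev, A.N. Doledenok, I.I. Malofeev, The Kantorovich problem with a parameter and density constraints, Math. Notes 110 (2021), 952--955.

\bibitem{BP}
V.I. Bogachev, S.N. Popova, Optimal transportation of measures with a parameter, arXiv:2111.13014.

\bibitem{FLRS}
P.C. Fishburn, J.C. Lagarias, J.A. Reeds, L.A. Shepp, Sets uniquely determined by projections on axes I. Continuous case, SIAM J. Appl. Math. 50 (1990), 288--306.

\bibitem{Kel}
H.G. Kellerer, Uniqueness in bounded moment problems, Trans. Amer. Math. Soc. 336 (1993), 727--757.

\bibitem{Kem}
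J.H.B. Kemperman, On sets that are uniquely determined by a restricted set of integrals, Trans. Amer. Math. Soc. 322 (1990), 417--458.

\bibitem{Kom}
J. Koml\'os, A generalization of a problem of Steinhaus, Acta Math. Acad. Sci. Hungar. 18 (1967), 217--229.

\bibitem{KM}
J. Korman, R.J. McCann, Optimal transportation with capacity constraints, Trans. Amer. Math. Soc. 367 (2015), 1501--1521.

\bibitem{KMS}
J. Korman, R.J. McCann, C. Seis, Dual potentials for capacity constrained optimal transport, Calc. Var. Partial Differential Equations 54 (2015), 573--584.

\bibitem{L}
G.G. Lorentz, A problem of plane measure, Amer. J. Math. 71 (1949), 417--426.

\bibitem{Pe}
M. Petrache, Cyclically monotone non-optimal $N$-marginal transport plans and Smirnov-type decompositions for $N$-flows, ESAIM Control Optim. Calc. Var. 26 (2020), Paper No. 120.

\bibitem{P}
S.N. Popova, On uniqueness of an optimal solution to the Kantorovich problem with density constraints, arXiv:2401.07067.

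\bibitem{ST}
W. Schachermayer, J. Teichmann, Characterization of optimal transport plans for the Monge--Kantorovich problem, Proc. Amer. Math. Soc. 137 (2009), 519--529.

\bibitem{S}
G. Simons, An unexpected expectation, Ann. Probab. 5 (1977), 157--158.

\end{thebibliography}

\end{document}
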